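\documentclass{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{example}[thm]{Example}

\title{Following the Filtered Leader:\\ Logarithmic Regret in Adversarial Linear Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under full information, following the leader has logarithmic regret on a strongly convex set whenever the running average of the loss vectors stays away from zero.
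We show that this adversarial fast rate survives bandit feedback when the curvature comes from random action sets.
Suppose that the action sets are i.i.d., that their mean is strongly convex, and that greedy actions span the space.
We give an algorithm with $O(\log n)$ regret on every loss sequence whose running average stays away from zero, even if the best policy never settles.
A high-probability version holds against adaptive adversaries.
The algorithm does not know the distribution of the action sets, and each round costs $O(d)$ operations and one linear optimization.
Among problems whose mean action set is smooth and surrounds the origin, our two conditions are also necessary, already for constant losses and a known distribution.
The same algorithm has $O(\sqrt n)$ regret on arbitrary losses, and finite regret when the running averages satisfy a gap condition.
\end{abstract}

\section{Introduction}

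Linear contextual bandits are studied under two quite different sets of assumptions.
In the stochastic theory the loss vector is fixed.
If the contexts are diverse and near-ties are rare, the regret after $n$ rounds is $O(\log n)$, and greedy play is enough to achieve this \citep{GZ13,BBK21}.
In the adversarial theory the contexts are still i.i.d., but the loss vector changes arbitrarily.
Here the known guarantees are of order $\sqrt n$ at best, and they rely on importance weighting \citep{NO20,LWZ23,EMOW25}.
It is natural to ask whether the logarithmic rate really requires the losses to stand still.

With full information it does not.
\citet{HLGS17} proved that follow the leader (FTL) has $O(\log n)$ regret on a strongly convex set, for all bounded loss vectors $f_1,\dots,f_n$ that satisfy the \emph{growth condition}
\begin{equation}\tag{G}\label{G}
\norm{f_1+\dots+f_t}\ge Lt\qquad\text{for all }t\le n .
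\end{equation}
This condition is far weaker than stationarity.
It allows $f_1+\dots+f_t=\frac t2(\cos\log t,\sin\log t)$, for which the leader circles forever.
Their paper ends by asking about the same effect in other learning settings.
Bandit feedback looks unpromising at first: on a fixed Euclidean ball, even a constant loss vector forces regret of order $\sqrt n$ \citep{RT10}.

In this paper we show that random action sets change the picture.
Choosing a policy amounts to choosing a point of the \emph{mean action set}, and this set can be strongly convex even when every round offers only two actions.
Our main result is that if the mean action set is strongly convex and greedy actions span $\R^d$, then $O(\log n)$ regret is attainable under \eqref{G} with bandit feedback, without any knowledge of the distribution of the action sets (Theorem~\ref{thm:main}).
A high-probability bound holds against adaptive adversaries, with the comparator chosen in hindsight (Theorem~\ref{thm:adaptive}).
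For a fixed number of uniformly random actions, the leading term of our expected regret is optimal in $n$, $L$ and $d$ together.
We also prove a converse.
If the mean action set is smooth and surrounds the origin, then both conditions are necessary for logarithmic regret, even with constant losses and a known distribution (Theorem~\ref{thm:lower}).
Within this class, therefore, a single algorithm has logarithmic regret on all sequences satisfying \eqref{G} exactly when some algorithm has it on the constant ones.
Finally, the algorithm adapts to other regularities, with rates that range from $O(1)$ to $O(\sqrt n)$ (Theorem~\ref{thm:other}).

The main obstacle is estimation.
An unbiased estimate of $f_t$ needs the second-moment matrix of the current policy.
Estimating this matrix from past contexts leaves errors of order $t^{-1/2}$, which can add up to $\sqrt n$.
Least squares avoids the matrix, but it estimates an average of the losses that is reweighted by the learner's own policies.
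We instead run the least-mean-squares filter of \citet{WH60} with step size one, and follow the leader for the \emph{sum} of its iterates.
The iterates are biased and need not converge.
However, each differs from an unbiased estimate by an increment of the filter times a slowly varying matrix, so the bias telescopes.
Curvature is what makes the matrix vary slowly.

Fast rates on curved sets under full information are also studied by \citet{FJ14}, \citet{Mol20} and \citet{TI24}.
The mean action set is used by \citet{HYF23} and \citet{EMOW25} to remove contexts; the latter obtain $\tilde O(d^2\sqrt n)$ regret efficiently, with an unknown distribution and no diversity assumption.
Exploration by diverse contexts is analyzed, for a fixed loss vector, by \citet{KMRWW18}, \citet{HLS20}, \citet{BBK21} and \citet{KO24}.
The closest fast rates we know of for non-constant losses are the best-of-both-worlds bounds of \citet{KRTVC24} and \citet{KI25}.
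They need access to the context distribution, and they assume a self-bounding constraint, under which deviating from one fixed policy is costly up to a corruption budget.
Similarly, the adversarial regime with a gap of \citet{SS14} has a best arm that eventually stops changing.
Condition \eqref{G} asks for nothing of this kind.
On the technical side, telescoping the increments of a stochastic approximation goes back to \citet{PJ92}; see \citet{BM13} for constant step sizes.
The matrix geometric resampling of \citet{NO20} is built from the same matrix products as our filter, but uses simulated contexts.
Our perturbation is that of \citet{Han57} and \citet{KV05}.

\section{Preliminaries, random action sets and the filtered leader}

Let $d\ge2$ and let $B$ be the Euclidean unit ball of $\R^d$.
We write $\norm{\cdot}$ for the Euclidean and operator norms.
In round $t$ the environment picks $f_t\in B$, possibly depending on the earlier rounds.
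A nonempty compact set $A_t\subset B$ is then drawn from a distribution $P$, independently of everything so far.
The learner sees $A_t$, picks $a_t\in A_t$, suffers the loss $\ip{f_t,a_t}$, and observes only
\[
y_t=\ip{g_t,a_t}+\xi_t,\qquad\text{where } g_t=-f_t .
\]
Let $\cF_{t-1}$ be generated by the first $t-1$ rounds and $f_t$.
The noise satisfies $\E[e^{s\xi_t}\mid \cF_{t-1},A_t,a_t]\le e^{s^2/2}$ for all $s\in\R$; it may be zero.
The environment is \emph{oblivious} if $(f_t)$ is deterministic.
We put $\Theta_t=\frac1t\sum_{s\le t}g_s$, so that \eqref{G} reads $\norm{\Theta_t}\ge L$, with $0<L\le1$.

A policy $\pi$ selects a possibly random action $a$ from a given set $A$.
With $A\sim P$, let $w^\pi=\E a$ and $M^\pi=\E aa^\top$.
The \emph{mean action set} $\cW$ is the closure of the set of all $w^\pi$.
It is convex and compact, with diameter $D\le2$.
If the learner uses policy $\pi_t$ in round $t$, we write $w_t=w^{\pi_t}$ and $M_t=M^{\pi_t}$.
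The regret is that of online linear prediction over $\cW$:
\[
R_n=\sum_{t=1}^n\ip{f_t,w_t}-\min_{u\in\cW}\sum_{t=1}^n\ip{f_t,u}=\max_{u\in\cW}\sum_{t=1}^n\ip{g_t,u-w_t}.
\]
Thus all policies are evaluated on average over the action set, and the comparator is chosen after the loss vectors are known.
For an oblivious environment, $\E R_n$ is the usual expected regret against the best of all policies.

\subsection{Support functions and greedy policies}

The greedy policy for $\theta\in\R^d$ maximizes $\ip{\theta,a}$ over $a\in A$, breaking ties lexicographically.
Denote its moments by $w(\theta)$ and $M(\theta)$.
They do not change when $\theta$ is multiplied by a positive number.
The support function of $\cW$ is $\Phi(\theta)=\ip{\theta,w(\theta)}$, and $\Delta(\theta,u)=\Phi(\theta)-\ip{\theta,u}\ge0$ is the suboptimality of $u\in\cW$.
Since $\ip{v,w(\theta)-w(v)}\le0$,
\begin{equation}\label{eq:gap}
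\Delta(\theta,w(v))\le\norm{\theta-v}\,\norm{w(\theta)-w(v)} .
\end{equation}
Our two conditions on $P$ are \emph{curvature} and \emph{diversity}: for some $\lambda,\kappa>0$,
\begin{align}
\Delta(\theta,u)&\ge\tfrac\lambda2\norm{\theta}\,\norm{u-w(\theta)}^2&&\text{for all }\theta\in\R^d,\ u\in\cW,\tag{C}\label{C}\\
M(\theta)&\succeq\kappa I&&\text{for almost all }\theta\in\R^d.\tag{D}\label{D}
\end{align}
Condition \eqref{C} is a standard reformulation of $\lambda$-strong convexity of $\cW$.
Condition \eqref{D} implies $\kappa\le1/d$.
For two actions of the form $(x,0)$ and $(0,x)$, it follows from the covariate diversity condition of \citet{BBK21}.

The next proposition shows that the first moments of greedy policies control their second moments.
Let
\[
\osc(\theta,\delta)=\diam\{w(v):\norm{v-\theta}\le\delta\}.
\]

\begin{prop}\label{prop:stable}
For every $P$ and $\delta>0$, if $\norm{v-\theta}\le\delta$ then $\norm{M(v)-M(\theta)}\le8\osc(\theta,\delta)$.
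Under \eqref{C}, for all $\theta,v\ne0$,
\begin{equation}\label{eq:lip}
\norm{w(v)-w(\theta)}\le\frac2\lambda\frac{\norm{v-\theta}}{\norm\theta},
\qquad
\norm{M(v)-M(\theta)}\le\mu\frac{\norm{v-\theta}}{\norm\theta},
\end{equation}
where the smallest valid constant $\mu$ is at most $32/\lambda$.
\end{prop}

\begin{proof}
Write $\omega=\osc(\theta,\delta)$ and fix a unit vector $e$.
Let $a$ and $a'$ be the greedy actions for $\theta$ and $v$ in the same set $A$.
Consider the policy that plays $a'$ if $\ip{e,a'-a}>0$ and $a$ otherwise, and let $u$ be its mean.
As $\ip{\theta,a-a'}\ge0$ for every $A$, \eqref{eq:gap} gives $\Delta(\theta,u)\le\Delta(\theta,w(v))\le\delta\omega$.
With $\theta'=\theta+\delta e$, a second use of \eqref{eq:gap} gives
\[
\delta\,\E\ip{e,a'-a}_+=\ip{\theta',u-w(\theta)}+\Delta(\theta,u)\le\Delta(\theta',w(\theta))+\delta\omega\le2\delta\omega .
\]
The same holds for $-e$.
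Hence $|e^\top(M(v)-M(\theta))e|\le2\,\E|\ip{e,a'-a}|\le8\omega$.
The first bound in \eqref{eq:lip}, for any $v$, follows by comparing \eqref{C} with \eqref{eq:gap}.
It yields $\osc(\theta,\delta)\le4\delta/(\lambda\norm\theta)$, and hence the second.
\end{proof}

\subsection{The algorithm}

Algorithm~\ref{alg} maintains two vectors: the state $z_t$ of the filter, and a score $x_t$.
When $\gamma=0$ the score is the sum of the past states and there is nothing to tune.
A positive $\gamma$ makes the score forget slowly, which we will need only in Section~\ref{sec:adaptive}.

\begin{algorithm}[h]
\caption{Follow the Filtered Leader (FTFL)}\label{alg}
\begin{algorithmic}[1]
\STATE Parameter: $\gamma\in[0,1]$. Set $x_0=z_0=0$.
\FOR{$t=1,2,\dots$}
\STATE Set $x_t=(x_{t-1}+z_{t-1})/(1+\gamma/t)$ and draw $\zeta_t$ uniformly from $B$.
\STATE Play the greedy action $a_t\in A_t$ for $x_t+\sqrt t\,\zeta_t$, and observe $y_t$.
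\STATE Set $z_t=z_{t-1}+(y_t-\ip{a_t,z_{t-1}})\,a_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Non-stochastic analysis of FTFL}

All upper bounds below assume \eqref{D}.
We regard the draw of $\zeta_t$ as part of the randomized policy $\pi_t$.
Let $\zeta$ be uniform on $B$ and independent of the game, and let $\E_\zeta$ average over $\zeta$ alone.
Define
\[
v_t=x_t+\sqrt t\,\zeta,\qquad v_t'=x_t+z_t+\rho_t\zeta,\qquad \rho_t=\sqrt{t+1}+\frac{\gamma}{\sqrt{t+1}},\qquad b_t=\norm{z_t}+2 .
\]
Since $v'_t$ is a positive multiple of $v_{t+1}$,
\begin{equation}\label{eq:couple}
(w_t,M_t)=\E_\zeta\big(w(v_t),M(v_t)\big),\qquad (w_{t+1},M_{t+1})=\E_\zeta\big(w(v'_t),M(v'_t)\big),\qquad \norm{v_t'-v_t}\le b_t .
\end{equation}
In particular, $M_t\succeq\kappa I$.
The vectors $v_t$ and $v'_t$ are uniform on two balls, each containing the points within distance $\sqrt t-\norm{z_t}$ of $x_t$.
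The total variation distance $\tau_t$ between their laws therefore satisfies
\begin{equation}\label{eq:tv}
\tau_t\le1-\big((\sqrt t-\norm{z_t})_+/\rho_t\big)^d\le d\,b_t/\sqrt t .
\end{equation}

The analysis rests on the identity $\E[z_t-z_{t-1}\mid\cF_{t-1}]=M_t(g_t-z_{t-1})$.
It shows that
\begin{equation}\label{eq:eps}
\eps_t=z_{t-1}+M_t^{-1}(z_t-z_{t-1})-g_t
\end{equation}
is a martingale difference.
So $g_t+\eps_t$ is an unbiased estimate of $g_t$.
The learner cannot compute this estimate, but we can use it to rewrite the regret.

\begin{prop}\label{prop:regret}
Let $p_t=\frac12\E_\zeta\ip{\zeta,w(x_t+\sqrt t\zeta)-w(x_t-\sqrt t\zeta)}$.
On every sample path and for every $u\in\cW$,
\[
\sum_{t=1}^n\ip{g_t,u-w_t}\le\sum_{t=1}^n\Big(\ip{\eps_t,w_t-u}-\frac\gamma t\,\E_\zeta\Delta(v_t,u)\Big)+Q_n,
\]
where
\[
Q_n=\frac{D\norm{z_n}}\kappa+\sum_{t=1}^n\left[\frac{2p_t}{\sqrt t}+\norm{z_t}\left(\frac{\norm{w_{t+1}-w_t}}\kappa+\frac{D\norm{M_{t+1}-M_t}}{\kappa^2}\right)\right].
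\]
In particular, $\E R_n\le\E Q_n$ for an oblivious environment.
\end{prop}

\begin{proof}
Put $h_t=M_t^{-1}(u-w_t)$. By \eqref{eq:eps},
\begin{equation}\label{eq:three}
\ip{g_t,u-w_t}=\ip{\eps_t,w_t-u}+\ip{z_{t-1},u-w_t}+\ip{z_t-z_{t-1},h_t}.
\end{equation}
Summing the last term by parts gives $\ip{z_n,h_n}+\sum_{t<n}\ip{z_t,h_t-h_{t+1}}$.
Here $\norm{h_n}\le D/\kappa$ and
\[
h_t-h_{t+1}=M_t^{-1}(w_{t+1}-w_t)+M_t^{-1}(M_{t+1}-M_t)M_{t+1}^{-1}(u-w_{t+1}).
\]
This accounts for all of $Q_n$ except the terms with $p_t$.

For the middle term of \eqref{eq:three}, write $z_{t-1}=x_t-x_{t-1}+(\gamma/t)x_t$.
By symmetry $p_t=\E_\zeta\ip{\zeta,w(v_t)}$, and $p_t\ge0$ because $w(\cdot)$ is a subgradient of the convex function $\Phi$.
With $v_0=0$, for each value of $\zeta$,
\[
\ip{v_n,u}\le\sum_{t=1}^n\big(\Phi(v_t)-\Phi(v_{t-1})\big)\le\sum_{t=1}^n\ip{v_t-v_{t-1},w(v_t)} .
\]
Averaging over $\zeta$, we obtain
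\[
\sum_{t=1}^n\ip{x_t-x_{t-1},u-w_t}\le\sum_{t=1}^n(\sqrt t-\sqrt{t-1})\,p_t\le\sum_{t=1}^n\frac{p_t}{\sqrt t}.
\]
Moreover, $\ip{x_t,u-w_t}=\sqrt t\,p_t-\E_\zeta\Delta(v_t,u)$.
Since $\gamma\le1$, the inequality follows.
For an oblivious environment the best $u$ is deterministic, so $\E\ip{\eps_t,w_t-u}=0$.
\end{proof}

To use this bound we need the filter to stay small, and the score to track the cumulative gain.
The following lemma, proved in the appendix, gives both without any curvature.

\begin{lemma}\label{lem:filter}
There is a constant $C$, depending only on $d$ and $\kappa$, such that the following hold for every environment, all $t\ge1$ and all $p\ge2$.
\begin{enumerate}
\item[(a)] $\E b_t^2\le8/\kappa$ and $\norm{b_t}_{L^p}+\norm{\eps_t}_{L^p}\le C\sqrt p$.
\item[(b)] $\E[e^{\ip{v,\eps_t}}\mid\cF_{t-1}]\le\exp\big(b_{t-1}^2\norm v^2/(2\kappa^2)\big)$ for all $v\in\R^d$.
\item[(c)] $\norm{x_t-t\Theta_t}\le\gamma t+e_t$ for a random variable $e_t\ge0$ with $\norm{e_t}_{L^p}\le Cp\sqrt t$.
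\end{enumerate}
\end{lemma}

From now on the value of $C$ may change from line to line.
It never depends on $n$, $t$ or the losses.

\subsection{Mean action sets with positive curvature}

We can now state the first main result.

\begin{thm}\label{thm:main}
Assume \eqref{C} and \eqref{D}, and let $H=1/(\kappa\lambda)+D\mu/\kappa^2$, with $\mu\le32/\lambda$ as in \eqref{eq:lip}.
For every oblivious loss sequence satisfying \eqref{G}, FTFL with any $\gamma\in[0,L/2]$ has
\[
\E R_n\le\frac{192\,H}{\kappa L}\log n+C,
\]
where $C$ depends only on $d,\kappa,\lambda$ and $L$.
\end{thm}

The leading term is $O(\log(n)/(\kappa^3\lambda L))$.
This is the full-information bound of \citet{HLGS17} times a power of $1/\kappa$, although the learner sees one noisy number per round and does not know $\cW$.
With $\gamma=0$ it does not need to know $L$, $\lambda$, $\kappa$ or $n$ either.

\begin{proof}
Let $r_t=\max\{\norm{x_t},\sqrt t\}$. We first claim that
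\begin{equation}\label{eq:inv}
\E_\zeta\norm{v_t}^{-1}\le3/r_t .
\end{equation}
If $\norm{x_t}\ge\frac32\sqrt t$, then $\norm{v_t}\ge r_t/3$.
Otherwise, note that the integral of $\norm\cdot^{-1}$ over a ball of given radius is largest when the ball is centered at the origin.
So the left side is at most $d/((d-1)\sqrt t)\le2/\sqrt t\le3/r_t$.

Combining \eqref{eq:lip}, \eqref{eq:couple} and \eqref{eq:inv},
\[
p_t\le\frac{6\sqrt t}{\lambda r_t},\qquad\norm{w_{t+1}-w_t}\le\frac{6b_t}{\lambda r_t},\qquad\norm{M_{t+1}-M_t}\le\frac{3\mu b_t}{r_t}.
\]
The $t$th summand of $Q_n$ is thus at most $6H(2+\norm{z_t}b_t)/r_t\le6Hb_t^2/r_t$.

Call round $t\le n$ \emph{bad} if $e_t>Lt/4$.
By Lemma~\ref{lem:filter}(c) and \eqref{G}, every other round has $r_t\ge Lt/4$. Therefore
\begin{equation}\label{eq:Q}
Q_n\le\frac{2b_n}\kappa+\frac{24H}L\sum_{t=1}^n\frac{b_t^2}t+6H\sum_{t\text{ bad}}\frac{b_t^2}{\sqrt t}.
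\end{equation}
Markov's inequality, with $p$ a small multiple of $\sqrt t$, gives
\begin{equation}\label{eq:bad}
\PP(t\text{ is bad})\le Ce^{-\sqrt t/C}.
\end{equation}
By Cauchy--Schwarz and Lemma~\ref{lem:filter}(a), the first and last terms of \eqref{eq:Q} have expectation at most $C$.
The middle term has expectation at most $192H(1+\log n)/(\kappa L)$.
Proposition~\ref{prop:regret} completes the proof.
\end{proof}

The next examples show that a little noise in the actions supplies both conditions.

\begin{example}\label{ex:smooth}
Let $A=\{a^1,\dots,a^K\}$. Suppose that for every $i$ and unit vector $e$, the conditional density of $\ip{e,a^i}$ given the other actions is at most $\beta$.
This covers any random list of $K$ actions in $B/2$ after each is perturbed independently and uniformly in a small ball.
Then \eqref{C} and \eqref{D} hold with $\lambda=1/(4K\beta)$ and $\kappa=1/(12K^2\beta^2)$.
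\end{example}

\begin{proof}
For a unit vector $\theta$, the two largest values of $\ip{\theta,a^i}$ are within $s$ of each other with probability at most $K\beta s$.
Suppose a policy with mean $u$ departs from the greedy action with probability $q$.
Then $\norm{u-w(\theta)}\le2q$ and $\Delta(\theta,u)\ge\int_0^\infty(q-K\beta s)_+\,ds=q^2/(2K\beta)$, which gives \eqref{C}.
Also $\PP(\min_i|\ip{e,a^i}|\le s)\le2K\beta s$, so $e^\top M(\theta)e\ge\int_0^\infty2s(1-2K\beta s)_+\,ds=\kappa$.
\end{proof}

\begin{example}\label{ex:uniform}
Let $A$ consist of $K\ge2$ independent uniform points of $B$.
Then the leading term in Theorem~\ref{thm:main} is at most $C_K\,d^{3/2}\log(n)/L$, where $C_K$ depends only on $K$.
\end{example}

\begin{proof}
Example~\ref{ex:smooth} applies with $\beta=\sqrt d$, so we may take $\kappa=1/(12K^2d)$.
Every policy has $M^\pi\preceq(K/d)I$.
By rotation invariance, $\cW$ is a centered ball of some radius $\varrho\le\sqrt{K/d}$, so \eqref{C} holds with $\lambda=1/\varrho$, and $D=2\varrho$.
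For the same reason, $M(\theta)=\alpha_1\Pi_\theta+\alpha_2(I-\Pi_\theta)$, where $\Pi_\theta$ projects onto the line through $\theta$ and $\alpha_1,\alpha_2\in[0,K/d]$.
Since $\norm{\Pi_v-\Pi_\theta}\le\norm{v-\theta}/\norm\theta$, we have $\mu\le K/d$.
Hence $H/\kappa\le C_Kd^{3/2}$.
\end{proof}

We close this subsection with lower bounds, which hold for a much easier game.
Fix $L\le1/2$.
Let $V_n$ be the minimax expected regret when $P$ is known, the noise is standard Gaussian, and $g_t=\theta$ in all rounds for an unknown $\theta$ with $L\le\norm\theta\le1$.
We call $\cW$ \emph{smooth} if $\Phi-\varrho\norm\cdot$ is convex for some $\varrho>0$, that is, if a ball of radius $\varrho$ rolls freely inside $\cW$.

\begin{thm}\label{thm:lower}
Suppose that $\cW$ is smooth and contains the origin in its interior.
\begin{enumerate}
\item[(a)] If \eqref{C} and \eqref{D} hold, then $V_n=\Theta(\log n)$.
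\item[(b)] If \eqref{C} fails for every $\lambda>0$, then $V_n/\log n\to\infty$.
\item[(c)] If \eqref{C} holds and \eqref{D} fails for every $\kappa>0$, then $V_n=\Omega(n^{1/3})$.
\end{enumerate}
Furthermore, in Example~\ref{ex:uniform}, $\liminf_n V_n/\log n\ge c\,d^{3/2}/(KL)$ for a universal constant $c>0$.
\end{thm}

The shape of $\cW$ alone thus does not determine the rate.
Example~\ref{ex:uniform} and the problem with $A_t\equiv B$ both have a ball as their mean action set, but they fall under (a) and (c), respectively.

\begin{proof}
We begin with a bound valid for every $P$.
Let $\theta_s=\theta_0+se$, where $e$ is a unit vector, and let $J$ be an open interval on which $L\le\norm{\theta_s}\le1$.
Let $\nu$ be the second derivative, as a measure, of the convex function $\varphi(s)=\Phi(\theta_s)$. We show that
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\frac{V_n}{\log n}\ge\frac{\nu(J)}{16|J|}.
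\end{equation}
Draw $s$ uniformly from $J$, and let $\hat s$ be its posterior mean given the learner's information before round $t$.
Since $\E\ip{\theta_s,w_t}=\E\ip{\theta_{\hat s},w_t}\le\E\varphi(\hat s)$,
\[
\E\Delta(\theta_s,w_t)\ge\E[\varphi(s)-\varphi(\hat s)]=\int_J\E\big[(s-x)_+-(\hat s-x)_+\big]\,\nu(dx).
\]
The integrand is the expectation of $|s-x|$ over the event that exactly one of $s,\hat s$ exceeds $x$.
For $h\le1/(2\sqrt t)$, the laws of the history under $s=x\pm h$ have Kullback--Leibler divergence at most $2th^2\le1/2$.
Pinsker's inequality then gives $\PP_{x+h}(\hat s\le x)+\PP_{x-h}(\hat s>x)\ge1/2$.
So if $x$ is at distance at least $1/(2\sqrt t)$ from the ends of $J$, the integrand is at least $|J|^{-1}\int_0^{1/(2\sqrt t)}(h/2)\,dh=1/(16t|J|)$.
Summing over $t$ proves \eqref{eq:lower}.

(a) Smoothness gives $\nu(J)>0$ when $e$ is not parallel to $\theta_0\ne0$.
The upper bound is Theorem~\ref{thm:main}.

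(b) Suppose $\Lambda=\liminf V_n/\log n$ is finite, and let $\norm\theta=3/4$.
By \eqref{eq:lower}, $\Phi(\theta+v)+\Phi(\theta-v)-2\Phi(\theta)\le32\Lambda\norm v^2$ whenever $\norm v\le1/4$.
For $u\in\cW$ we have $\Phi(\theta+v)\ge\ip{\theta+v,u}$ and $\Phi(\theta-v)\ge\ip{\theta-v,w(\theta)}$. Hence
\[
\Delta(\theta,u)\ge\ip{v,u-w(\theta)}-32\Lambda\norm v^2 .
\]
Taking $v=(u-w(\theta))/(8+64\Lambda)$ and using homogeneity gives \eqref{C} with $\lambda=1/(8+64\Lambda)$.

(c) By \eqref{eq:lip}, $M(\cdot)$ is continuous away from the origin.
So $M(\theta)e=0$ for some $\theta$ with $\norm\theta=3/4$ and some unit vector $e$.
The greedy action for $\theta$ is then almost surely orthogonal to $e$.
As $\Phi(\theta)>0$, $e$ is not parallel to $\theta$.
Given a policy $\pi$, keep its action $a$ when $\ip{e,a}>0$, and otherwise replace it by the greedy action.
The mean $u$ of the new policy has $\Delta(\theta,u)\le\Delta(\theta,w^\pi)$.
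By \eqref{C}, $\E\ip{e,a}_+=\ip{e,u-w(\theta)}\le C\sqrt{\Delta(\theta,w^\pi)}$.
Repeating this for $-e$ gives
\[
e^\top M^\pi e\le\E|\ip{e,a}|\le C\sqrt{\Delta(\theta,w^\pi)} .
\]
Take a learner with worst-case expected regret at most $R=V_n+1$, and let $\theta'=\theta+he$.
The divergence of the law of the history under $\theta$ from that under $\theta'$ is $\frac{h^2}2\sum_t\E_\theta\,e^\top M_te\le Ch^2\sqrt{nR}$.
Choose $h^2=c_1/\sqrt{nR}$, with $c_1$ so small that $h\le1/4$ and the total variation distance is at most $1/2$.
By smoothness, for every $u\in\cW$,
\[
\Delta(\theta,u)+\Delta(\theta',u)\ge\Phi(\theta)+\Phi(\theta')-\Phi(\theta+\theta')\ge\varrho\big(\norm\theta+\norm{\theta'}-\norm{\theta+\theta'}\big)\ge c_2h^2 .
\]
Applying this to $u=\frac1n\sum_tw_t$ gives $2R\ge c_2nh^2/2$, that is, $R^{3/2}\ge c_1c_2\sqrt n/4$.

The claim about Example~\ref{ex:uniform} is proved in the appendix.
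\end{proof}

\subsection{Other regularities}

Curvature of all of $\cW$ is more than FTFL needs.
Only the behavior of the greedy policy near the running averages matters.
The next bound makes this precise.
For adaptation of perturbed leaders to the smoothness of the potential under full information, see \citet{FLMS26}.

\begin{thm}\label{thm:other}
Assume only \eqref{D}.
For an oblivious loss sequence, let $\omega_t=\sup_{k\ge1}k^{-2}\osc(\Theta_t,k/\sqrt t)$, with $k$ ranging over real numbers.
Then FTFL with $\gamma=0$ has
\[
\E R_n\le C\Big(1+\sum_{t=1}^n\frac{\omega_t}{\sqrt t}\Big),
\]
where $C$ depends only on $d$ and $\kappa$.
\end{thm}

\begin{proof}
Let $k_t=1+b_t+e_t/\sqrt t$.
For every $\zeta\in B$, both $v_t$ and $v'_t$ lie within $k_t\sqrt t$ of $t\Theta_t$.
On this ball the values of $w(\cdot)$ have diameter at most $k_t^2\omega_t$.
By Proposition~\ref{prop:stable}, those of $M(\cdot)$ have diameter at most $16k_t^2\omega_t$.
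Hence
\[
p_t\le k_t^2\omega_t,\qquad\norm{w_{t+1}-w_t}\le\tau_tk_t^2\omega_t,\qquad\norm{M_{t+1}-M_t}\le16\tau_tk_t^2\omega_t .
\]
By \eqref{eq:tv}, the $t$th summand of $Q_n$ is at most $Cb_t^2k_t^2\omega_t/\sqrt t$.
Lemma~\ref{lem:filter} gives $\E b_t^2k_t^2\le C$, and Proposition~\ref{prop:regret} applies.
\end{proof}

For a finite set $A$, let $\Gamma_\theta(A)$ be the difference in $\ip{\theta,\cdot}$ between its best and second best actions.
It is zero in case of a tie, and infinite if $A$ is a singleton.

\begin{cor}[Margin conditions]\label{cor:margin}
Assume \eqref{D}, finite action sets and an oblivious environment.
Suppose that for some $m,\alpha>0$ we have $\PP(\Gamma_{\Theta_t}(A)\le s)\le ms^\alpha$ for all $s>0$ and $t\le n$.
Then FTFL with $\gamma=0$ has expected regret $O(n^{(1-\alpha)/2})$ if $\alpha<1$, $O(\log n)$ if $\alpha=1$, and $O(1)$ if $\alpha>1$.
In particular, it is finite if the gaps $\Gamma_{\Theta_t}(A)$ are almost surely bounded below by a positive constant.
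\end{cor}

\begin{proof}
A condition with $\alpha>2$ implies one with $\alpha=2$, so let $\alpha\le2$.
If $\norm{v-\theta}\le\delta$, the greedy actions for $v$ and $\theta$ can differ only when $\Gamma_\theta(A)\le2\delta$.
So $\osc(\Theta_t,\delta)\le4m(2\delta)^\alpha$, and $\omega_t\le16\,m\,t^{-\alpha/2}$.
\end{proof}

For $\alpha=1$ this extends the logarithmic bound of \citet{BBK21} for two arms under covariate diversity to adversarial parameters.
The margin condition is needed only for the running averages, and not for the individual loss vectors.

\section{Adaptive adversaries and worst-case data}\label{sec:adaptive}

An adaptive environment can steer the best policy $u$ in response to the learner's estimation errors.
The term $\sum_t\ip{\eps_t,w_t-u}$ in Proposition~\ref{prop:regret} then need not have mean zero, and the direct bound on it is of order $\sqrt n$.
This is where forgetting helps.
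Under curvature it contributes a negative multiple of $\sum_t\norm{w_t-u}^2$, which absorbs the noise for all $u$ at once.

\begin{thm}\label{thm:adaptive}
Assume \eqref{D}, and let the environment be adaptive.
\begin{itemize}
\item For any $\gamma\in[0,1]$ and any losses, FTFL has $\E R_n\le C\sqrt n$, where $C$ depends only on $d$ and $\kappa$.
\item Suppose also that \eqref{C} holds, that \eqref{G} holds almost surely, and that $0<\gamma\le L/2$.
Then for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R_n\le C\log(e/\delta)\log(en/\delta),
\]
where $C$ depends only on $d,\kappa,\lambda,L$ and $\gamma$. In particular, $\E R_n=O(\log n)$.
\end{itemize}
\end{thm}

\begin{proof}
We always have $p_t\le1$, $\norm{w_{t+1}-w_t}\le2\tau_t$ and $\norm{M_{t+1}-M_t}\le\tau_t$.
So $\E Q_n\le C\sqrt n$ by \eqref{eq:tv} and Lemma~\ref{lem:filter}(a).
Also $\E\max_u\sum_t\ip{\eps_t,w_t-u}\le\E\norm{\sum_t\eps_t}\le C\sqrt n$.
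This proves the first claim.

For the second, write $\ell=\log(e/\delta)$ and $\ell_n=\log(en/\delta)$.
Let $N$ be the last bad round, as defined in the proof of Theorem~\ref{thm:main}, or zero if there is none.
By \eqref{eq:bad} and Lemma~\ref{lem:filter}(a), each of the events
\begin{equation}\label{eq:events}
N\le C\ell^2,\qquad\max_{0\le t\le n}\frac{b_t^2}{\kappa^2}\le\sigma^2:=C\ell_n,\qquad\sum_{t=1}^n\frac{b_t^2+\norm{\eps_t}^2}t\le C\ell\ell_n
\end{equation}
has probability at least $1-\delta/4$.
The first two use union bounds.
The third uses that the sum has $L^p$ norm at most $Cp(1+\log n)$.
On these events, \eqref{eq:Q} gives $Q_n\le C\ell\ell_n$.

By \eqref{C}, Cauchy--Schwarz and \eqref{eq:inv},
\[
\E_\zeta\Delta(v_t,u)\ge\frac\lambda2\,\frac{(\E_\zeta\norm{u-w(v_t)})^2}{\E_\zeta\norm{v_t}^{-1}}\ge\frac{\lambda r_t}6\norm{u-w_t}^2 .
\]
Let $c=\gamma\lambda L/24$ and $\psi_t(u)=\ip{\eps_t,w_t-u}-c\norm{w_t-u}^2$.
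Since $r_t\ge Lt/4$ for $t>N$, Proposition~\ref{prop:regret} yields
\begin{equation}\label{eq:hind}
R_n\le\max_{u\in B}\sum_{t=1}^n\psi_t(u)+4cN+Q_n .
\end{equation}

We remove the maximum with an auxiliary online learner, a device we take from \citet{RS17}.
Each $\psi_t$ is $2c$-strongly concave.
Let $u_t$ be the iterates of projected gradient ascent on $\psi_1,\psi_2,\dots$ over $B$, with $u_1=0$ and step sizes $1/(2ct)$.
The analysis of \citet[Theorem~1]{HAK07} gives
\[
\max_{u\in B}\sum_{t=1}^n\big(\psi_t(u)-\psi_t(u_t)\big)\le\sum_{t=1}^n\frac{\norm{\nabla\psi_t(u_t)}^2}{4ct}\le\sum_{t=1}^n\frac{(\norm{\eps_t}+4c)^2}{4ct},
\]
which is at most $C\ell\ell_n$ on the events \eqref{eq:events}.
Finally, $w_t-u_t$ is $\cF_{t-1}$-measurable.
By Lemma~\ref{lem:filter}(b),
\[
\exp\Big(\frac{2c}{\sigma^2}\sum_{s\le t}\psi_s(u_s)\,\mathbb I\{b_{s-1}\le\kappa\sigma\}\Big)
\]
is a supermartingale.
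So, with probability at least $1-\delta/4$, the sum in the exponent at $t=n$ is at most $\sigma^2\log(4/\delta)/(2c)\le C\ell\ell_n$.
On the events \eqref{eq:events} all the indicators equal one.
Substituting into \eqref{eq:hind} proves the tail bound, and integrating it over $\delta$ bounds the expectation.
\end{proof}

\section{Conclusion}

Logarithmic regret in linear contextual bandits does not require a fixed loss vector.
Random action sets can curve the set of policies and explore on the learner's behalf.
When they do both, a running average that stays away from zero is enough, and a simple filter provides all the estimation that is needed.
Some questions remain open.
We do not have a matching adversarial upper bound in case (c) of Theorem~\ref{thm:lower}, and our converse does not cover mean action sets with corners.
The optimal dependence on $\kappa$ for anisotropic distributions is also unknown to us.

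\appendix
\section{Appendix: Technical results}

\subsection{Proof of Lemma~\ref{lem:filter}}

(a) Let $q_t=\ip{a_t,z_{t-1}}$.
Since $\norm{a_t}\le1$, the filter satisfies the classical energy inequality
\[
\norm{z_t}^2\le\norm{z_{t-1}}^2+2q_t(y_t-q_t)+(y_t-q_t)^2=\norm{z_{t-1}}^2-q_t^2+y_t^2 .
\]
Write $q_t^2=c_t\norm{z_{t-1}}^2$, with $c_t=1$ if $z_{t-1}=0$.
Then $c_t\in[0,1]$ and $\E[c_t\mid\cF_{t-1}]\ge\kappa$.
As $\E y_t^2\le2$, induction gives $\E\norm{z_t}^2\le2/\kappa$.
Since $\kappa\le1/2$, we get $\E b_t^2\le4/\kappa+8\le8/\kappa$.

The noise is subgaussian, so there is an $\eta>0$, depending only on $\kappa$, with $\E[e^{\eta y_t^2}\mid\cF_{t-1},A_t,a_t]\le1+\kappa/2$.
By convexity, $e^{(1-c_t)x}\le e^x-c_t(e^x-1)$.
Thus $m_t=\E e^{\eta\norm{z_t}^2}$ satisfies
\[
m_t\le(1+\kappa/2)\big((1-\kappa)m_{t-1}+\kappa\big)\le(1-\kappa/2)m_{t-1}+2\kappa .
\]
Hence $m_t\le4$ for all $t$, which gives $\norm{b_t}_{L^p}\le C\sqrt p$.
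The bound for $\eps_t$ follows from \eqref{eq:eps}.

(b) Let $X=\ip{M_t^{-1}v,a_t}\ip{a_t,g_t-z_{t-1}}$.
Then
\[
\ip{v,\eps_t}=X-\E[X\mid\cF_{t-1}]+\ip{M_t^{-1}v,a_t}\,\xi_t,
\qquad |X|\le(1+\norm{z_{t-1}})\norm v/\kappa .
\]
Integrate over $\xi_t$ first, and then apply Hoeffding's lemma to $X$.
The claim follows from $1+(1+\norm{z_{t-1}})^2\le b_{t-1}^2$.

(c) Let $Z_t=\sum_{s\le t}z_{s-1}$ and $E_t=Z_t-t\Theta_t$.
Summing \eqref{eq:eps} by parts,
\[
E_t=\sum_{s\le t}\eps_s-M_t^{-1}z_t-\sum_{s<t}\big(M_s^{-1}-M_{s+1}^{-1}\big)z_s .
\]
Real martingale differences satisfy $\norm{\sum_sX_s}_{L^p}^2\le(p-1)\sum_s\norm{X_s}_{L^p}^2$ for $p\ge2$ \citep{Rio09}.
Applied to each coordinate, this bounds the $L^p$ norm of the first sum by $Cp\sqrt t$.
By \eqref{eq:tv}, the $s$th term of the last sum has norm at most $d\,b_s^2/(\kappa^2\sqrt s)$.
Together with (a), this gives $\norm{E_t}_{L^p}\le Cp\sqrt t$.

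The update of the score can be written as $(1+\gamma/t)(Z_t-x_t)=Z_{t-1}-x_{t-1}+(\gamma/t)Z_t$.
Therefore
\[
\norm{Z_t-x_t}\le\sum_{s\le t}\frac\gamma s\norm{Z_s}\le\gamma t+\sum_{s\le t}\frac{\norm{E_s}}s .
\]
The claim holds with $e_t=\norm{E_t}+\sum_{s\le t}\norm{E_s}/s$. \qed

\subsection{The lower bound for Example~\ref{ex:uniform}}

Recall that $\cW$ is a centered ball of radius $\varrho$.
Comparing two actions and using the density bound $\sqrt d$ gives $\varrho\ge\frac12\E|a^1_1-a^2_1|\ge1/(8\sqrt d)$.

Draw $\theta$ from a product prior on a small cube centered at $(3L/2,0,\dots,0)$.
Choose its one-dimensional densities to be smooth, to vanish at the endpoints, and to have finite Fisher information $I_0$.
If the cube is small enough, then on it $L\le\norm\theta\le2L$ and $\partial_j(\theta_j/\norm\theta)\ge1/(4L)$ for all $j\ge2$.

The van Trees inequality \citep{GL95} states that any estimator $T$ of a smooth function $F$ has $\E(T-F(\theta))^2\ge(\E\,\partial_jF)^2/(I_0+\E I_j(\theta))$, where $I_j$ is the Fisher information of the data about $\theta_j$.
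Before round $t$ we have $I_j(\theta)=\sum_{s<t}\E_\theta\,a_{s,j}^2\le tK/d$.
Apply the inequality to $T=w_{t,j}/\varrho$ and $F(\theta)=\theta_j/\norm\theta$ for each $j\ge2$.
By \eqref{C} with $\lambda=1/\varrho$,
\[
\E\Delta(\theta,w_t)\ge\frac{L\varrho}2\,\E\Big\|\frac{w_t}\varrho-\frac\theta{\norm\theta}\Big\|^2\ge\frac{\varrho\,(d-1)}{32L\,(I_0+tK/d)} .
\]
Summing over $t$ gives $\liminf_nV_n/\log n\ge\varrho\,d(d-1)/(32KL)\ge d^{3/2}/(512KL)$. \qed

\end{document}
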